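\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\veps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rep}{\operatorname{Re}}
\newcommand{\imp}{\operatorname{Im}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
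\newcommand{\cW}{\mathcal W}

\title{On the failure of Schur-Horn continuity for normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Li proved that an $\veps$-perturbation of the eigenvalues of a
symmetric or Hermitian matrix, if compatible with its diagonal, is realized
by a matrix with the same diagonal at distance $O(\veps^{1/2})$. We show how
badly this fails for normal matrices, that is, for two commuting Hermitian
matrices. All results also hold for two commuting real symmetric matrices.
For every $k$ we construct a diagonal and a simple spectrum of size $O(k)$ at
which the Schur-Horn mapping is H\"older continuous, but with no exponent
above $2^{-k}$. More generally, along suitable affine families of spectra the
mapping reproduces the slices of any compact real algebraic set, up to
constant factors in the Hausdorff distance. Hence the exponents that occur
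along segments, over all matrix sizes, are exactly the rationals in $[0,1]$.
As an application, deciding whether a normal matrix with given eigenvalues
and diagonal exists is complete for the existential theory of the reals.
\end{abstract}

\section{Introduction}

The Schur-Horn theorem determines the diagonals of Hermitian matrices with
given eigenvalues, and recent work shows that the matrices realizing these
data depend on them in a H\"older continuous way. In this paper we ask how
much of that stability survives for normal matrices.

For $\lambda,d\in\bbR^n$, the two halves of the theorem read as follows.
\begin{itemize}
\item (Schur~\cite{Schur}) The diagonal of a Hermitian matrix with
eigenvalues $\lambda$ is a convex combination of permutations of $\lambda$.
\item (Horn~\cite{Horn}) Every such convex combination $d$ is the diagonal of
a real symmetric matrix with eigenvalues $\lambda$.
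\end{itemize}
Chen and Li~\cite{CL} proved that every symmetric or Hermitian matrix $A$ is
\emph{Schur-Horn continuous}: if its eigenvalues move by $O(\veps)$ and stay
compatible with its diagonal, then some matrix within $O(\veps^{1/2})$ of $A$
has the new eigenvalues and the old diagonal. Tam~\cite{Tam} proved the
corresponding estimate for a fixed spectrum and a moving diagonal, and showed
that the exponent $1/2$ is optimal there. The exponent does not depend on the
size of the matrix.

Much less is known for normal matrices. The set of diagonals need not be
convex~\cite{Horn}, and Williams~\cite{Williams} described it in size three.
Arveson~\cite{Arveson} found an integrality obstruction for operators with
finite spectrum, and approximate theorems in operator algebras appear
in~\cite{KS,MR}. The closest negative result on stability that we know is due
to Br\"uckerhoff and Juillet~\cite{BJ}. It concerns martingale couplings,
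which for uniform measures on $n$ points are the doubly stochastic matrices
$S$ with $S\lambda=d$. They showed that the set of couplings can jump under a
perturbation of marginals in the plane, which does not happen on the line.
This suggests that discontinuities should occur for normal matrices. It does
not tell us what rate to expect where continuity holds.

\subsection{Contribution}

Throughout, $\cU_n$ denotes either the unitary group or the real orthogonal
group, and every statement holds for both choices. For $\lambda,d\in\bbC^n$
let
\[
F_d(\lambda)=\{A=Q\diag(\lambda)Q^*:\ Q\in\cU_n,\ \diag(A)=d\},\qquad
S_d=\{\lambda:\ F_d(\lambda)\ne\emptyset\}.
\]
Here $\diag$ turns a vector into a diagonal matrix and a matrix into its
diagonal. The elements of $F_d(\lambda)$ are matrices $X+\ri Y$ with $X,Y$
commuting and Hermitian, or commuting and real symmetric in the orthogonal
case. For real data, $F_d$ is the Schur-Horn mapping of~\cite{CL}, and we
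keep this name. We write $\dH$ for the Hausdorff distance between nonempty
compact sets, taken in the Frobenius norm for matrices and in the Euclidean
norm for vectors.

\begin{definition}[H\"older Continuity]
The mapping $F_d$ is H\"older continuous at $\lambda\in S_d$ with exponent
$\alpha>0$ if
$\dH(F_d(\lambda),F_d(\tilde\lambda))=O(\|\lambda-\tilde\lambda\|_2^\alpha)$
as $\tilde\lambda\to\lambda$ in $S_d$.
\end{definition}

Our first result shows that the best exponent can be positive and yet
exponentially small in the size of the matrix.

\begin{theorem}\label{thm:exponent}
There are absolute constants $C>0$ and $0<\theta<1$ with the following
property. For every $k\ge1$ there are $n\le Ck$ and $d,\lambda,h\in\bbC^n$
such that:
\begin{enumerate}[(i)]
\item the entries of $\lambda$ are distinct and have modulus at most $Ck$,
while $h$ has two nonzero entries and $\|h\|_2\le1$;
\item for $0\le\veps\le\theta^{2^k}$ we have $\lambda+\veps h\in S_d$ and
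\[
\fnorm{A-B}\ge\tfrac17\,\veps^{1/2^k}
\quad\text{for all }A\in F_d(\lambda),\ B\in F_d(\lambda+\veps h);
\]
\item $F_d$ is H\"older continuous at $\lambda$ with some positive exponent.
\end{enumerate}
\end{theorem}

Part (iii) covers all compatible perturbations, and by (ii) its exponent is
at most $2^{-k}$. At $\veps=\theta^{2^k}$, a doubly exponentially small
change of two eigenvalues forces every matrix in the class to move by at
least the constant $\theta/7$.

The same construction gives a universality theorem. For
$V\subset\bbR^{m_1}\times\bbR^{m_2}$, write $V_t=\{x:(t,x)\in V\}$.

\begin{theorem}\label{thm:universal}
Let $V\subset\bbR^{m_1}\times\bbR^{m_2}$ be a compact real algebraic set and
let $\Omega\subset\bbR^{m_1}$ be bounded. There are $n$, $d\in\bbC^n$, an
injective affine map $\lambda:\bbR^{m_1}\to\bbC^n$ and $C>0$ such that, for
all $s,t\in\Omega$:
\begin{enumerate}[(i)]
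\item $\lambda(t)$ has distinct entries, and $\lambda(t)\in S_d$ if and only
if $V_t\ne\emptyset$;
\item if $V_s$ and $V_t$ are nonempty and
$\Delta=\|s-t\|_2+\dH(V_s,V_t)$, then
\[
C^{-1}\Delta\le\dH\bigl(F_d(\lambda(s)),F_d(\lambda(t))\bigr)\le C\Delta .
\]
\end{enumerate}
\end{theorem}

This determines all possible rates along segments. The exponent $0$ below
means a discontinuity.

\begin{corollary}
Suppose that $h\ne0$ and $\lambda+\veps h\in S_d$ for all small $\veps\ge0$.
Then
\[
\dH\bigl(F_d(\lambda),F_d(\lambda+\veps h)\bigr)=\Theta(\veps^\alpha)
\quad\text{as }\veps\downarrow0
\]
for a rational $\alpha\in[0,1]$. Every rational number in $[0,1]$ occurs for
some $n,d,\lambda,h$.
\end{corollary}

\begin{proof}
The left side is a bounded semialgebraic function of $\veps$. For small
$\veps$ it is at least $\veps\|h\|_2$, by the Hoffman-Wielandt inequality.
Its Puiseux expansion gives the first claim. For the second, apply
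Theorem~\ref{thm:universal} with $\Omega=[-1,1]$ and $s=0$. The curve
$x^{2b}=t^{2a}(1-t^2)$, with integers $1\le a\le b$, gives $\alpha=a/b$. The
set $(t^2+x^2)(t^2+x^2-1)=0$ gives $\alpha=0$.
\end{proof}

\begin{remark}\label{rem:linear}
The condition $\diag(Q\diag(\lambda)Q^*)=d$ reads
$\sum_j|Q_{ij}|^2\lambda_j=d_i$. It is unchanged when an invertible
real-linear map of $\bbC$ is applied to all entries of $\lambda$ and $d$.
Shrinking the imaginary parts therefore gives examples, with different
constants, that are arbitrarily close to Hermitian matrices.
\end{remark}

The main step of the proof identifies certain classes $F_d(\lambda)$, up to
block diagonal conjugation, with sets of equilibrium stresses of a planar
framework. Several of the surrounding ideas are borrowed. The model for
Theorem~\ref{thm:universal} is the universality theory of
Mn\"ev~\cite{Mnev} and of Kapovich and Millson~\cite{KM}. Confining a
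coupling to convex cells is familiar in martingale transport~\cite{DT}.
Obtaining multiplication from inversion, and an equation from two opposite
curved inequalities, are devices used in~\cite{AAM,AMS}. Repeated squaring is
the standard source of small exponents in error bounds; see,
e.g.,~\cite{Sturm}.

\subsection{Applications}

For real data, the Schur-Horn theorem decides whether $\lambda\in S_d$ by
comparing $n$ partial sums. For complex data the question is as hard as
solving general polynomial systems. Let $\exists\bbR$ be the class of
problems reducible in polynomial time to the real solvability of polynomial
equations with integer coefficients. It contains NP.

\begin{theorem}\label{thm:complexity}
The following problems are $\exists\bbR$-complete.
\begin{enumerate}[(i)]
\item Given $\lambda,d\in\bbQ(\ri)^n$, where $\lambda$ has distinct entries,
decide whether $F_d(\lambda)\neq\emptyset$.
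\item Given $\lambda,\lambda',d,d'\in\bbQ^n$, where $\lambda$ and $\lambda'$
are strictly increasing, decide whether some $A\in F_d(\lambda)$ and
$B\in F_{d'}(\lambda')$ satisfy $\fnorm{A-B}=\|\lambda-\lambda'\|_2$.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, no exact Schur-Horn criterion for
normal matrices can be checked in polynomial time. Part (ii) concerns only
symmetric or Hermitian matrices. It asks whether two Schur-Horn classes are
as close as the Hoffman-Wielandt inequality allows.

\subsection{Organization}

Section~\ref{sec:small} studies two kinds of small matrices, and
Section~\ref{sec:frameworks} assembles them along a framework.
Theorems~\ref{thm:universal} and~\ref{thm:exponent} are proved in
Sections~\ref{sec:universal} and~\ref{sec:exponent}, respectively.
Section~\ref{sec:conclusion} lists what remains open, and
Appendix~\ref{app:complexity} proves Theorem~\ref{thm:complexity}.

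\section{Diagonals of Small Normal Matrices}\label{sec:small}

We use the notation
\[
\omega=\mathrm e^{\ri\pi/3},\qquad
\eta=\frac{\ri}{\sqrt3}=\frac{2\omega-1}{3},\qquad
\mu(a)=\frac{a}{1+a}.
\]
Note that $\omega-\omega^2=1$. For $\delta\in\bbC^m$ and any $m\times m$
matrix $Z$, put
\[
\cW_\delta(Z)=\{W\in\cU_m:\ \diag(WZW^*)=\delta\}.
\]
The first lemma provides diagonals that locally constrain only the trace.

\begin{lemma}\label{lem:ordinary}
Let $Z_0$ be an $m\times m$ diagonal matrix over $\bbQ(\omega)$, four of
whose diagonal entries are
\begin{equation}\label{eq:four}
0,\quad \tfrac12,\quad \tfrac12\omega^2,\quad \tfrac12\omega^4 .
\end{equation}
There are $\delta\in\bbQ(\omega)^m$ and $r_0,C>0$ with the following
property. If $Z,Z'\in\bbC^{m\times m}$ have the same trace as $Z_0$ and lie
within Frobenius distance $r_0$ of it, then $\cW_\delta(Z)$ and
$\cW_\delta(Z')$ are nonempty, and
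\[
\dH(\cW_\delta(Z),\cW_\delta(Z'))\le C\fnorm{Z-Z'}.
\]
\end{lemma}

\begin{proof}
Regard $\Phi(W)=\diag(WZ_0W^*)$ as a map from $\cU_m$ to the real affine
space $\{x\in\bbC^m:\sum_ix_i=\tr Z_0\}$. We first find a regular point.

For $W\in SO(m)$, the matrix $N=WZ_0W^\top$ is complex symmetric.
Differentiating a Givens rotation in the $(i,j)$ plane shows that the image
of the derivative of $\Phi$ contains $N_{ij}(e_i-e_j)$. Consider
\[
N_0=\frac14\begin{bmatrix}
0&1&\omega^2&\omega^4\\ 1&0&\omega^4&\omega^2\\
\omega^2&\omega^4&0&1\\ \omega^4&\omega^2&1&0
\end{bmatrix}.
\]
It has the eigenvalues \eqref{eq:four}, with real orthogonal eigenvectors
$(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. Its six vectors
$(N_0)_{ij}(e_i-e_j)$, $i<j$, are independent over $\bbR$. Indeed, a relation
among them is a real antisymmetric matrix $K$ with
$\sum_jK_{ij}(N_0)_{ij}=0$ for every $i$. A real relation among
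$1,\omega^2,\omega^4$ has equal coefficients, so the off-diagonal entries in
row $i$ of $K$ have a common value $k_i$. Then $k_i=-k_j$ for all $i\ne j$,
which forces $K=0$.

For a set $J$ of four indices, the six vectors $N_{ij}(e_i-e_j)$ with $i<j$
in $J$ are independent when their real Gram determinant is nonzero. This
determinant is analytic on the connected manifold $SO(m)$. It is not
identically zero, since $N$ can be chosen to have $N_0$ as a direct summand
on $J$. Hence some $W$ works for every $J$. At this $W$, the image of the
derivative contains all zero-sum complex vectors supported on four indices.
Therefore $W$ is a regular point.

It follows that the image of $\Phi$ has nonempty interior. The critical
values form a compact set, which is null by Sard's theorem. We can thus
choose a regular value $\delta\in\bbQ(\omega)^m$ in the image.

By compactness of $\cU_m$, $\delta$ remains a regular value of
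$W\mapsto\diag(WZW^*)$ for $Z$ in a ball about $Z_0$ in the space
$\{\tr Z=\tr Z_0\}$. Over this ball, the projection of
$\{(Z,W):W\in\cW_\delta(Z)\}$ to its first factor is a proper submersion.
Ehresmann's fibration theorem gives, for $Z$ near $Z_0$, a smooth map
$\Gamma$ such that $\Gamma(Z,\cdot)$ maps $\cW_\delta(Z_0)$ onto
$\cW_\delta(Z)$. On a smaller closed ball, $\Gamma$ is Lipschitz in $Z$,
uniformly on the compact set $\cW_\delta(Z_0)$.
\end{proof}

The second lemma provides diagonals that impose a nonlinear inequality.

\begin{lemma}\label{lem:switch}
Let $\sigma=\pm1$, and let $a,b\in[-1/10,1/10]$. Put
$\zeta_1=(1+a\eta)\omega$, $\zeta_2=(1+b\eta)\omega^2$, and
\begin{equation}\label{eq:switchdiag}
Z=\diag(\zeta_1,-\zeta_1,\zeta_2,-\zeta_2),\qquad
\delta=\tfrac12\bigl(\omega^2-\tfrac\sigma2\omega\bigr)(1,1,-1,-1).
\end{equation}
If $\cW_\delta(Z)\ne\emptyset$, then $b\ge\sigma\mu(a)$. If
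$b=\sigma\mu(a)$, then
\begin{equation}\label{eq:coset}
\cW_\delta(Z)=\{DR_\sigma(a)D':\ D,D'\in\cU_4\text{ diagonal}\},
\end{equation}
where $R_\sigma(a)$ is a real orthogonal matrix that is Lipschitz in $a$.
\end{lemma}

\begin{proof}
In the real basis $\omega,\omega^2$ of $\bbC$,
\[
3\zeta_1=(3-a)\omega+2a\omega^2,\qquad
3\zeta_2=-2b\omega+(3+b)\omega^2 .
\]
The determinant of these coefficients is $3(3-a+b+ab)>0$. Hence
$\omega^2-\frac\sigma2\omega=\beta_1\zeta_1+\beta_2\zeta_2$ with unique real
$\beta_1,\beta_2$, and Cramer's rule gives
\begin{equation}\label{eq:beta}
1-\beta_2=\frac{(1+a)b-\sigma a}{3-a+b+ab}.
\end{equation}
With $\chi=(1,1,-1,-1)$, the condition $W\in\cW_\delta(Z)$ becomes
\begin{equation}\label{eq:rows}
|W_{i1}|^2-|W_{i2}|^2=\tfrac12\beta_1\chi_i,\qquad
|W_{i3}|^2-|W_{i4}|^2=\tfrac12\beta_2\chi_i,\qquad 1\le i\le4.
\end{equation}
Summing the second equation over $i=1,2$ gives $\beta_2\le1$. By
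\eqref{eq:beta}, this is $b\ge\sigma\mu(a)$.

Now let $b=\sigma\mu(a)$. Then $\beta_2=1$, and substitution gives
$\beta_1=-\sigma/(2+2a)$, so $|\beta_1|\le5/9$. Define
\[
R_\sigma(a)=\frac1{\sqrt2}\begin{bmatrix}
c&-s&1&0\\ -c&s&1&0\\ s&c&0&1\\ -s&-c&0&1
\end{bmatrix},\qquad
c=\sqrt{\frac{1+\beta_1}2},\quad s=\sqrt{\frac{1-\beta_1}2}.
\]
This matrix is orthogonal and Lipschitz in $a$, and every
$DR_\sigma(a)D'$ satisfies \eqref{eq:rows}.

Conversely, let $W$ satisfy \eqref{eq:rows}. Since $\beta_2=1$, its third
column is supported on rows $1,2$ and its fourth column on rows $3,4$. After
multiplying the rows by unimodular scalars, these columns are those of
$R_\sigma(a)$. The first two columns are then obtained from
$(1,-1,0,0)/\sqrt2$ and $(0,0,1,-1)/\sqrt2$ by a matrix in $\cU_2$ whose
$(1,1)$ entry has modulus $c$. Such a matrix equals
$\left[\begin{smallmatrix}c&-s\\s&c\end{smallmatrix}\right]$ up to diagonal
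factors in $\cU_2$ on both sides. The left factor is removed by rescaling the
row pairs $\{1,2\}$ and $\{3,4\}$ and compensating in columns $3$ and $4$.
This proves \eqref{eq:coset}.
\end{proof}

\section{Frameworks and Their Normal Matrices}\label{sec:frameworks}

We now place one small matrix at each vertex of a graph in the triangular
lattice $\bbZ[\omega]$.

\begin{definition}[Framework]
A framework is a finite graph whose vertices, called \emph{joints}, lie in
$\bbZ[\omega]$, and whose edges $pq$, called \emph{bars}, satisfy $|p-q|=1$.
Each bar is marked \emph{free} or \emph{prescribed}. Each joint $p$ is either
\emph{ordinary} or a \emph{switch} with a sign $\sigma_p=\pm1$. A switch has
exactly four bars, all free, in the directions $\pm\omega,\pm\omega^2$. No
bar connects two switches.
\end{definition}

\begin{definition}[Stress]
A stress is a family of real numbers $u_{pq}=u_{qp}$, one for each bar, such
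that
\begin{equation}\label{eq:equilibrium}
\sum_{q\sim p}u_{pq}(q-p)=0\quad\text{at every joint }p .
\end{equation}
\end{definition}

Wherever the bars at a joint form one or two straight lines through it,
\eqref{eq:equilibrium} says that opposite bars carry equal values. At a
switch $p$, let $a_p$ be the value in the directions $\pm\omega$ and $b_p$
the value in the directions $\pm\omega^2$.

Give each joint $p$ a coordinate space $\cH_p$. It has a basis vector
$e_{pq}$ for each neighbor $q$, and four more basis vectors if $p$ is
ordinary. Thus $\dim\cH_p\le10$. Let $\bbC^n=\bigoplus_p\cH_p$, and let $K_p$
be the orthogonal projection onto $\cH_p$. For any real family $u$ on the
bars, let $Z_p(u)$ be the diagonal matrix on $\cH_p$ whose entry at $e_{pq}$
is
\[
(1+u_{pq}\eta)(q-p)\ \text{ if $pq$ is free},\qquad
(\tfrac34+u_{pq}\eta)(q-p)\ \text{ if $pq$ is prescribed}.
\]
At an ordinary joint its remaining entries are \eqref{eq:four}. Then
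\begin{equation}\label{eq:trace}
\tr Z_p(u)-\tr Z_p(0)=\eta\sum_{q\sim p}u_{pq}(q-p).
\end{equation}

Over all frameworks, only finitely many matrices $Z_p(0)$ occur at ordinary
joints. Apply Lemma~\ref{lem:ordinary} to each of them once and for all. This
assigns a vector $\delta_p$ to every ordinary joint, with a common radius
$r_0$. At a switch, order the directions as
$\omega,-\omega,\omega^2,-\omega^2$, and take $\delta_p$ from
\eqref{eq:switchdiag} with $\sigma=\sigma_p$. In both cases the entries of
$\delta_p$ sum to $\tr Z_p(0)$. The diagonal associated with the framework is
\[
d=\bigoplus_p\,(2p\mathbf 1+\delta_p),
\]
where $\mathbf 1$ is the all-one vector.

Fix a rational number $0<\rho\le\min(1/10,r_0/2)$. It is an absolute
constant, and $\fnorm{Z_p(u)-Z_p(0)}\le\sqrt2\rho<r_0$ whenever
$\|u\|_\infty\le\rho$. A stress is \emph{admissible} if
$\|u\|_\infty\le\rho$ and
\[
b_p\ge\sigma_p\mu(a_p)\quad\text{at every switch }p.
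\]
An admissible stress is \emph{tight} if equality holds at every switch.

Next we define the spectrum. Fix an orientation of each free bar. For any
family $u$ with $\|u\|_\infty\le\rho$, let $N(u)$ have the diagonal blocks
$2pI+Z_p(u)$. Its only other nonzero entries couple $e_{pq}$ with $e_{qp}$
for free bars $pq$, and on the span of these two vectors $N(u)$ equals
\begin{equation}\label{eq:bar}
(p+q)I+\eta(q-p)\begin{bmatrix}
u_{pq}&\sqrt{\rho^2-u_{pq}^2}\\ \sqrt{\rho^2-u_{pq}^2}&-u_{pq}
\end{bmatrix}.
\end{equation}
So $N(u)$ is diagonalized by a real orthogonal matrix. The block
\eqref{eq:bar} has the eigenvalues
\[
\lambda_{pq}^\pm=p+q\pm\rho\eta(q-p),
\]
which do not depend on $u$. We call them \emph{shared}. The other eigenvalues
are diagonal entries of $N(u)$, and we call them \emph{private} to their
joint. The spectrum is therefore an injective affine function
$\lambda(\gamma)$ of the values $\gamma$ of $u$ on the prescribed bars. Each
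coordinate of $\gamma$ moves exactly two eigenvalues, at speed $1/\sqrt3$.

Call the points $2p$ \emph{centers}. They are at least $2$ apart, and since
$\rho\le1/10$ the following facts hold whenever $\|\gamma\|_\infty\le\rho$.
\begin{enumerate}[(a)]
\item An eigenvalue private to $p$ lies within $4/5$ of $2p$, so $2p$ is its
only nearest center.
\item The points $\lambda^\pm_{pq}$ are at distance $\sqrt{1+\rho^2/3}$ from
$2p$ and $2q$, and at least $\sqrt3-\rho/\sqrt3$ from all other centers.
Their nearest centers are exactly $2p$ and $2q$.
\item All eigenvalues are distinct, and a shared eigenvalue is at distance at
least $\rho$ from every other eigenvalue.
\end{enumerate}
For (c), use (a) and (b), and note that different bars give different points
$p+q$ of $\bbZ[\omega]$.

For an admissible stress $u$, define the possibly empty set
\[
\cA(u)=\Bigl\{WN(u)W^*:\ W=\bigoplus_pW_p,\quad
W_p\in\cW_{\delta_p}(Z_p(u))\Bigr\}.
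\]
These matrices have diagonal $d$ and spectrum $\lambda(\gamma)$. The key
point is that $F_d(\lambda(\gamma))$ contains no others, although its
definition imposes no zero pattern.

\begin{proposition}\label{prop:structure}
Every framework has the following properties.
\begin{enumerate}[(i)]
\item If $\|\gamma\|_\infty\le\rho$, then $F_d(\lambda(\gamma))$ is the union
of the sets $\cA(u)$ over the admissible stresses $u$ that equal $\gamma$ on
the prescribed bars.
\item If $A\in\cA(u)$ and $B\in\cA(u')$, then
$|u_{pq}-u'_{pq}|\le7\fnorm{A-B}$ for every free bar $pq$.
\item If $u,u'$ are tight and $\|u\|_\infty,\|u'\|_\infty\le\rho/2$, then
$\cA(u)$ and $\cA(u')$ are nonempty and
$\dH(\cA(u),\cA(u'))\le C\|u-u'\|_2$, where $C$ depends only on the framework.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $A\in F_d(\lambda(\gamma))$. Write $\lambda_j$ for its
eigenvalues and $x_j$ for orthonormal eigenvectors. In the orthogonal case
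all vectors below are chosen real.

\emph{Step 1: the eigenvectors are localized.}
Consider the real affine functions
\[
\varphi_p(\zeta)=|\zeta|^2-|\zeta-2p|^2=4\rep(\bar p\zeta)-4|p|^2
\]
and their maximum $\varphi=\max_p\varphi_p$. We have
$\varphi_p(\zeta)=\varphi(\zeta)$ exactly when $2p$ is a nearest center to
$\zeta$. Let $I_p$ be the set of coordinates of $\cH_p$. Since
$A_{ii}=\sum_j|x_j(i)|^2\lambda_j$ is a convex combination,
\begin{equation}\label{eq:jensen}
\sum_{j,p}\|K_px_j\|_2^2\bigl(\varphi(\lambda_j)-\varphi_p(\lambda_j)\bigr)
=\sum_j\varphi(\lambda_j)-\sum_p\sum_{i\in I_p}\varphi_p(A_{ii}).
\end{equation}

Extend $\gamma$ by zero to a family $v$ on all bars. Identity
\eqref{eq:jensen} also holds for $N(v)$, and there its left side is zero by
(a) and (b). The matrices $A$ and $N(v)$ have the same spectrum. By
\eqref{eq:trace}, their right sides differ by
\[
4\sum_p\rep\Bigl(\bar p\,\eta\sum_{q\sim p}v_{pq}(q-p)\Bigr)
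=-4\sum_{\text{bars }pq}v_{pq}\,|q-p|^2\rep\eta=0 .
\]
Thus the left side of \eqref{eq:jensen} vanishes for $A$ too. All its terms
are nonnegative. Hence the eigenvector of an eigenvalue private to $p$ lies
in $\cH_p$, and those of $\lambda^\pm_{pq}$ lie in $\cH_p\oplus\cH_q$.

\emph{Step 2: each free bar gives one dimension to each end.}
For a free bar $pq$, let $E_{pq}$ be the rank-two spectral projection of $A$
for $\lambda^\pm_{pq}$. No other eigenvector has nonzero components in both
$\cH_p$ and $\cH_q$, so $K_pE_{pq}K_q=K_pK_q=0$. Therefore $E_{pq}$ is the
sum of a projection in $\cH_p$ and a projection in $\cH_q$. Write their ranks
as $1+\nu_{pq}$ and $1+\nu_{qp}$, so that $\nu_{qp}=-\nu_{pq}\in\bbZ$. Put
$\nu_{pq}=0$ on prescribed bars. Counting the dimension of $\cH_p$ gives
\begin{equation}\label{eq:div}
\sum_{q\sim p}\nu_{pq}=0 .
\end{equation}

With the chosen orientation, write $AE_{pq}=(p+q)E_{pq}+\eta(q-p)T_{pq}$.
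Here $T_{pq}$ is Hermitian of rank two, with nonzero eigenvalues $\pm\rho$.
Define
\[
u_{pq}=\tr(K_pT_{pq})=-\tr(K_qT_{pq})\in[-\rho,\rho],
\]
and let $u=\gamma$ on prescribed bars. Summing over the spectral projections,
\[
\tr\bigl(K_p(A-2pI)\bigr)
=\tr Z_p(0)+\sum_{q\sim p}(\nu_{pq}+u_{pq}\eta)(q-p).
\]
The left side equals $\tr Z_p(0)$ because $\diag(A)=d$. Consequently
\[
\sum_{q\sim p}\nu_{pq}(q-p)=-\eta\sum_{q\sim p}u_{pq}(q-p).
\]
The left side is in $\bbZ[\omega]$, and the right side has modulus at most
$6\rho/\sqrt3<1$. So both sides vanish, and $u$ is a stress.

Suppose that $\nu\ne0$. Among the joints incident with a bar on which
$\nu\ne0$, take the leftmost of the lowest ones. At this joint such bars can
only point in the directions $1,\omega,\omega^2$. Since
$\sum_q\nu_{pq}(q-p)=0$, the values of $\nu$ in these directions are a
multiple of $(1,-1,1)$. By \eqref{eq:div} the multiple is zero, a
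contradiction. Hence $\nu=0$.

\emph{Step 3: the normal form.}
The range of $E_{pq}$ is now spanned by unit vectors $f_{pq}\in\cH_p$ and
$f_{qp}\in\cH_q$. In this basis $T_{pq}$ has diagonal $(u_{pq},-u_{pq})$ and
eigenvalues $\pm\rho$. After a unimodular rescaling of $f_{qp}$, the
restriction of $A$ is \eqref{eq:bar}. The vectors $f_{pq}$ and the
eigenvectors private to $p$ form an orthonormal basis of $\cH_p$. Taking them
as the columns of $W_p$ gives $A=WN(u)W^*$. The condition $\diag(A)=d$ says
that $W_p\in\cW_{\delta_p}(Z_p(u))$ for all $p$, and Lemma~\ref{lem:switch}
shows that $u$ is admissible. This proves (i).

For (ii), use the $2$-Lipschitz function
\[
f(\zeta)=\max(\rho-|\zeta-\lambda^+_{pq}|,0)
-\max(\rho-|\zeta-\lambda^-_{pq}|,0).
\]
By (c), it equals $\pm\rho$ at $\lambda^\pm_{pq}$ and vanishes at all other
eigenvalues of $A$ and $B$. Thus \eqref{eq:bar} gives $u_{pq}=\tr(K_pf(A))$
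and $u'_{pq}=\tr(K_pf(B))$. If $(\lambda_i,x_i)$ and $(\lambda_j',x_j')$ are
orthonormal eigenpairs of $A$ and $B$, then
\[
\fnorm{f(A)-f(B)}^2
=\sum_{i,j}|f(\lambda_i)-f(\lambda'_j)|^2|x_i^*x'_j|^2\le4\fnorm{A-B}^2 .
\]
Since $\fnorm{K_p}\le\sqrt{10}$ and $2\sqrt{10}<7$, (ii) follows.

For (iii), the matrix $N(u)$ is Lipschitz in $u$ on
$\|u\|_\infty\le\rho/2$. For tight $u$, each set $\cW_{\delta_p}(Z_p(u))$ is
nonempty and Lipschitz in $u$ for the Hausdorff distance. This follows from
Lemma~\ref{lem:ordinary} and \eqref{eq:trace} at ordinary joints, and from
\eqref{eq:coset} at switches.
\end{proof}

\section{Universality of the Schur-Horn Mapping}\label{sec:universal}

It remains to encode equations by stresses. For integers $M\ge2$ and
$H\ge1$, put $\ell=2H+1$ and let $G(M,H)$ be the union of the following
graphs. Every segment is divided into unit bars.
\begin{itemize}
\item The \emph{base} is the real segment $[2,2M]$.
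\item For $1\le j\le M$, the \emph{right ray} $j$ runs from $2j$ to
$2j+\ell\omega$, and the \emph{left ray} $j$ runs from $2j$ to
$2j+\ell\omega^2=2j-\ell+\ell\omega$.
\item The \emph{truss} has the joints $i+\ell\omega$ and $i+(\ell+1)\omega$
for integers $2-\ell\le i\le2M$. List them from left to right, and connect
each to its two predecessors, where these exist. This is a strip of
triangles.
\end{itemize}
The graph has $O(MH)$ joints, and all rays end on the truss. The right ray
$j$ crosses the left ray $l$ exactly when $j<l\le j+H$, at the joint
$2j+2(l-j)\omega$. These crossings have four bars each, and no two are
adjacent. Any of them may therefore be declared a switch.

\begin{lemma}\label{lem:layout}
For each $w\in\bbR^{M-1}$, the graph $G(M,H)$ has exactly one stress $u$ with
the value $w_j$ on the base segment $[2j,2j+2]$ for all $j$, and every stress
arises in this way. With $w_0=w_M=0$ and $y_j=w_{j-1}-w_j$, the right ray $j$
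carries $y_j$ and the left ray $j$ carries $-y_j$. Moreover,
$\|u\|_\infty\le L\|w\|_\infty$, where $L\ge1$ is rational, depends only on
$H$, and is computable in time polynomial in $H$.
\end{lemma}

\begin{proof}
A stress is constant along each ray and each base segment. Since
$\omega-\omega^2=1$, equilibrium at $2j$ holds exactly when its rays carry
$y_j$ and $-y_j$.

These rays contribute the forces $-y_j\omega$ and $y_j\omega^2$ to
\eqref{eq:equilibrium} at their upper ends. The two forces sum to $-y_j$.
Their moments cancel, where the moment of a force $f$ at $p$ is
$\imp(\bar pf)$. As $\sum_jy_j=0$, the load on the truss has zero total force
and zero total moment.

Such a load is balanced in exactly one way. The last joint has two truss bars
in independent directions, so equilibrium there determines their values.
Delete that joint and regard its bars as loads on its two neighbors. This
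preserves the total force and moment. Continue until two joints remain. Their
loads are then opposite and parallel to the last bar, whose value is
determined. This proves existence and uniqueness.

The stress with $w=e_j$ is a translate of the stress of $G(2,H)$ with
$w_1=1$, extended by zero. By linearity, we may take $L$ to be the sum of the
absolute values of the latter stress. It is found by solving a rational
linear system of size $O(H)$.
\end{proof}

A \emph{quadratic system} is a finite set of equations of the forms
$\xi_a+\xi_b=\xi_c$ and $\xi_a^2=\xi_b$ in real unknowns, where indices may
repeat. Some unknowns are designated as \emph{inputs}.

\begin{lemma}\label{lem:encode}
For every quadratic system one can construct, in polynomial time, a framework
and a rational $\theta\in(0,\rho]$ as follows. Each unknown is assigned a
free bar, and each input is also assigned its own prescribed bar. Consider
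only stresses that vanish on the other prescribed bars.
\begin{enumerate}[(i)]
\item Every admissible stress is tight. Its values on the assigned free bars
form a solution $\xi$, which determines the stress. Its values on the
assigned prescribed bars are the inputs of $\xi$.
\item Every solution with $\|\xi\|_\infty\le\theta$ comes from an admissible
stress $u(\xi)$. On these solutions, $u(\xi)$ is Lipschitz in $\xi$ and
$\|u(\xi)\|_\infty\le\rho/2$.
\item For the system $\xi_{j-1}^2=\xi_j$, $1\le j\le k$, there are $O(k)$
joints, all of modulus $O(k)$, and $\theta$ does not depend on $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first replace squaring by $\mu$, using the identity
$\mu(x)+\mu(-x)=2\mu(-x^2)$. For each equation $x^2=x'$, introduce new
unknowns $v_0,\dots,v_6$ and replace the equation by
\begin{gather*}
v_0+v_0=v_0,\qquad x+v_1=v_0,\qquad x'+v_2=v_0,\\
v_3=\mu(x),\quad v_4=\mu(v_1),\quad v_5=\mu(v_2),\qquad
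v_3+v_4=v_6,\quad v_5+v_5=v_6 .
\end{gather*}
Since $\mu$ is injective, these equations are equivalent to $x^2=x'$ when
$|x|,|x'|\le1/2$. The new unknowns are then Lipschitz functions of $x$ of
modulus at most $2|x|$.

Now use $G(M,H)$ and the quantities $y_1,\dots,y_M$ of
Lemma~\ref{lem:layout}. Two operations are available. First, prescribing the
bar $[2j,2j+1]$ fixes $w_j=-(y_1+\dots+y_j)$. We can thus divide the list
$y_1,\dots,y_M$ into consecutive groups and force each group to sum to zero.
Second, a switch of sign $\sigma$ where the right ray $j$ crosses the left
ray $l$ imposes $y_l\le-\sigma\mu(y_j)$. So for each pair $j<l\le j+H$ we can
impose one of the two inequalities $y_l\le\pm\mu(y_j)$.

Form the list from the groups in Table~\ref{tab:groups}, placing each
equation after the unknowns that it involves. Every equation receives its own
new entries. Choose $H$ large enough for all the listed inequalities. No pair
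of positions is used twice.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Item & Zero-sum groups & Inequalities\\
\midrule
unknown $\xi_a$ & $(s_a,s_a')$ & none\\
 & $(t_a',t_a)$ & $t_a'\le-\mu(s_a)$,\quad $t_a\le\mu(s_a)$\\
\midrule
$\xi_a+\xi_b=\xi_c$ & $(g_1,g_2,g_3)$ &
$g_1\le\mu(s_a)$,\quad $g_2\le\mu(s_b)$,\quad $g_3\le-\mu(s_c)$\\
 & $(g_4,g_5,g_6)$ &
$g_4\le-\mu(s_a)$,\quad $g_5\le-\mu(s_b)$,\quad $g_6\le\mu(s_c)$\\
\midrule
$\xi_b=\mu(\xi_a)$ & $(g,g')$ & $g\le\mu(s_b)$,\quad $g'\le-\mu(s_b)$,\\
 & & $g\le\mu(t_a)$,\quad $g'\le-\mu(t_a)$\\
\bottomrule
\end{tabular}
\caption{Groups and switches used in Lemma~\ref{lem:encode}.}
\label{tab:groups}
\end{table}

Assign to $\xi_a$ a bar of the right ray of $t_a$, so that $\xi_a=t_a$. The
base segment between the positions of $t_a'$ and $t_a$ carries $-t_a'=\xi_a$.
If $\xi_a$ is an input, the first bar of this segment is its prescribed bar.
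All bars not yet prescribed are free.

For an admissible stress, the groups of $\xi_a$ force $\xi_a=\mu(s_a)$, with
equality in both inequalities. The two groups of an addition give
$\xi_a+\xi_b-\xi_c\ge0$ and $\xi_a+\xi_b-\xi_c\le0$. Hence the addition
holds, and so do all six equalities. The last type of group gives
$\xi_b=g=\mu(\xi_a)$, again with equality throughout. Thus the stress is
tight and yields a solution. Each $y_j$ equals $\pm\xi_a$ or
$\pm\mu^{-1}(\xi_a)=\pm\xi_a/(1-\xi_a)$ for a fixed unknown and sign. Hence
the solution determines the stress, which proves (i).

Put $\theta=\rho/(8L)$, and take a solution of the original system with
$\|\xi\|_\infty\le\theta$. The same formulas define $y$, Lipschitz in $\xi$,
with $\|y\|_\infty\le4\theta$ and with equality throughout the table. Each
group has at most three entries and sums to zero, so
$\|w\|_\infty\le\|y\|_\infty$. Lemma~\ref{lem:layout} gives a stress with
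$\|u\|_\infty\le4L\theta=\rho/2$. This proves (ii).

The length $M$ is linear in the size of the system, and $H=M$ always
suffices, so the construction takes polynomial time. For the system in (iii),
list the items in stages. Stage $0$ contains $\xi_0$. Stage $j$ contains
$\xi_j$, followed by the seven unknowns and eight equations that replace
$\xi_{j-1}^2=\xi_j$. A stage has bounded length and refers only to itself and
to the preceding stage. Thus $M=O(k)$, and $H$ can be taken to be an absolute
constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Evaluate the polynomials defining $V$ by a sequence of additions and
multiplications. The sequence starts from the coordinates of $t$ and $x$ and
finitely many real constants, including $1$. Introduce an unknown $\xi_v$ for
every quantity $v$ in this computation. It will equal $\tau v$, for a scale
$\tau>0$ chosen below.

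The inputs are the unknowns of the coordinates $t_i$ and of the constants
$c$. They receive the values $\tau t_i$ and $\tau c$; call this input
$\gamma(t)$. An addition is copied unchanged, and the vanishing of an output
$v$ is written as $\xi_v+\xi_v=\xi_v$. A multiplication $v=v'v''$ becomes
$\xi_1\xi_v=\xi_{v'}\xi_{v''}$, where $\xi_1=\tau$. Equivalently,
\[
(\xi_1+\xi_v)^2+(\xi_{v'}-\xi_{v''})^2
=(\xi_1-\xi_v)^2+(\xi_{v'}+\xi_{v''})^2 .
\]
Naming each sum, difference and square produces a quadratic system. The
system does not depend on $\tau$. Its solutions with input $\gamma(t)$
correspond bijectively to the points $x\in V_t$. The solution $\xi(t,x)$ is
polynomial in $(t,x)$, and it tends to zero uniformly on $V$ as $\tau\to0$.

Apply Lemma~\ref{lem:encode}. Then choose $\tau$ so small that
$\|\xi(t,x)\|_\infty\le\theta$ on $V$ and $\|\gamma(t)\|_\infty\le\rho$ on
$\Omega$. Let $\lambda(t)$ be the spectrum associated with $\gamma(t)$. It is
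affine and injective in $t$, and has distinct entries for $t\in\Omega$. Write
$\cA_{t,x}=\cA(u(\xi(t,x)))$. Proposition~\ref{prop:structure}(i) and (iii)
give
\begin{equation}\label{eq:union}
F_d(\lambda(t))=\bigcup_{x\in V_t}\cA_{t,x}\qquad(t\in\Omega),
\end{equation}
with every $\cA_{t,x}$ nonempty. This proves (i).

The numbers $\tau t_i$ and $\tau x_i$ are values of the stress on free bars.
By Proposition~\ref{prop:structure}(ii) and (iii) and
Lemma~\ref{lem:encode}(ii), there is a constant $C'$ such that
\begin{align*}
\|(s,x)-(t,x')\|_2&\le C'\fnorm{A-B}
\qquad(A\in\cA_{s,x},\ B\in\cA_{t,x'}),\\
\dH(\cA_{s,x},\cA_{t,x'})&\le C'\|(s,x)-(t,x')\|_2
\end{align*}
for all $(s,x),(t,x')\in V$. By \eqref{eq:union}, the Hausdorff distance
between $F_d(\lambda(s))$ and $F_d(\lambda(t))$ is then within a factor $C'$
of
\[
\dH(\{s\}\times V_s,\{t\}\times V_t)
=\bigl(\|s-t\|_2^2+\dH(V_s,V_t)^2\bigr)^{1/2}.
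\]
This proves (ii).
\end{proof}

\section{Exponentially Small H\"older Exponents}\label{sec:exponent}

A general perturbation of the spectrum destroys the structure in
Proposition~\ref{prop:structure}. The next lemma shows that continuity
nevertheless holds for all compatible perturbations when the stress is
unique.

\begin{lemma}\label{lem:holder}
Let $u$ be a tight stress of a framework, with values $\gamma$ on the
prescribed bars. If $F_d(\lambda(\gamma))=\cA(u)\ne\emptyset$, then $F_d$ is
H\"older continuous at $\lambda=\lambda(\gamma)$ with some positive exponent.
\end{lemma}

\begin{proof}
We use the \L ojasiewicz inequality~\cite[Section~2.6]{BCR}: if $f,g$ are
continuous semialgebraic functions on a compact semialgebraic set, and $g$
vanishes wherever $f$ does, then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$.
On the set of pairs $(\tilde\lambda,B)$ with
$\|\tilde\lambda-\lambda\|_2\le1$ and $B\in F_d(\tilde\lambda)$, it gives
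\begin{equation}\label{eq:loj}
\operatorname{dist}(B,F_d(\lambda))\le C\|\tilde\lambda-\lambda\|_2^\alpha .
\end{equation}
This is one half of the Hausdorff estimate.

For the other half, let $A'\in F_d(\lambda)$, and let $\tilde\lambda\in S_d$
be close to $\lambda$. Choose any $B\in F_d(\tilde\lambda)$ and a nearest
point $A\in F_d(\lambda)$, and put $\Delta=\fnorm{A-B}$. With $N=N(u)$, write
$A=WNW^*$ and $A'=W'N(W')^*$ as in the definition of $\cA(u)$.

At a switch $p$, \eqref{eq:coset} gives $W_p'=D_pW_pD_p'$ with diagonal
$D_p,D_p'\in\cU_4$. No bar connects two switches. Hence the $D_p'$ extend to
a diagonal $D'\in\cU_n$ with equal entries at $e_{pq}$ and $e_{qp}$ for every
free bar. This matrix commutes with $N$. Replacing $W'$ by $W'(D')^*$, we may
assume that $W_p'=D_pW_p$ at every switch.

Let $\widetilde N=W^*BW$, and write its diagonal blocks as
$2pI+\widetilde Z_p$. Since $\diag(B)=d$,
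\[
\diag(W_p\widetilde Z_pW_p^*)=\delta_p,\qquad
\tr\widetilde Z_p=\tr Z_p(0),\qquad
\fnorm{\widetilde Z_p-Z_p(u)}\le\Delta .
\]
At a switch put $W_p''=W_p'=D_pW_p$, which lies in
$\cW_{\delta_p}(\widetilde Z_p)$. At an ordinary joint,
Lemma~\ref{lem:ordinary} applies as soon as $\Delta\le r_0-\sqrt2\rho$. It
provides $W_p''\in\cW_{\delta_p}(\widetilde Z_p)$ with
$\fnorm{W_p''-W_p'}=O(\Delta)$.

Set $W''=\bigoplus_pW''_p$ and $B'=W''\widetilde N(W'')^*$. This matrix has
diagonal $d$ and is conjugate to $B$ under $\cU_n$. Hence
$B'\in F_d(\tilde\lambda)$, and
\[
\fnorm{B'-A'}\le\fnorm{\widetilde N-N}+2\fnorm{N}\fnorm{W''-W'}=O(\Delta).
\]
The implied constant does not depend on $A'$, and \eqref{eq:loj} bounds
$\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Apply Lemma~\ref{lem:encode} to the system
\[
\xi_0^2=\xi_1,\quad \xi_1^2=\xi_2,\quad\dots,\quad\xi_{k-1}^2=\xi_k,
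\]
with the single input $\xi_k=\veps$. Write the associated spectrum as
$\lambda+\veps h$. The vector $h$ has two nonzero entries, of modulus
$1/\sqrt3$. By Lemma~\ref{lem:encode}(iii), $n=O(k)$, the eigenvalues have
modulus $O(k)$, and $\theta$ is absolute. This gives (i).

For $0\le\veps\le\theta^{2^k}$, the solutions have
$\xi_0=\pm\veps^{1/2^k}$ and $\|\xi\|_\infty\le\theta$. Thus
$\lambda+\veps h\in S_d$, by Lemma~\ref{lem:encode}(ii) and
Proposition~\ref{prop:structure}(iii). By
Proposition~\ref{prop:structure}(i) and Lemma~\ref{lem:encode}(i), every
matrix in $F_d(\lambda+\veps h)$ comes from a stress with the value
$\pm\veps^{1/2^k}$ on the free bar of $\xi_0$. For $F_d(\lambda)$ this value
is zero. Proposition~\ref{prop:structure}(ii) now gives (ii).

For $\veps=0$ the only solution is $\xi=0$. Hence $F_d(\lambda)=\cA(0)$, and
Lemma~\ref{lem:holder} gives (iii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

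The square-root estimate of Chen and Li holds for one symmetric or Hermitian
matrix but fails for two commuting ones. For such pairs, every rational
exponent in $[0,1]$ occurs along some segment of spectra. Even at a simple
spectrum where the Schur-Horn mapping is H\"older continuous, the best
exponent can be exponentially small in the size of the matrix.

We have not shown that $2^{-\Theta(n)}$ is the worst possible order in size
$n$. Nor have we computed the best exponent over all perturbations in the
examples of Theorem~\ref{thm:exponent}; we only place it in $(0,2^{-k}]$.
Finally, the construction uses eigenvalues inside the convex hull of the
spectrum, so it leaves open the case of unitary matrices.

\appendix

\section{Application in Computational Complexity}\label{app:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Both problems are in $\exists\bbR$, since they are polynomial systems of
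polynomial size in the entries of the eigenvector matrices.

For hardness we use the following theorem of Abrahamsen, Adamaszek and
Miltzow~\cite{AAM}. It is $\exists\bbR$-complete to decide whether a system
of equations of the forms $x_a=1$, $x_a+x_b=x_c$ and $x_ax_b=1$ has a
solution with all unknowns in $[1/2,2]$.

Given such a system, add for each $x_a$ an unknown $x_a'$ and the equation
$(x_a-\frac12)(2-x_a)=(x_a')^2$. The real solution set $V$ of the enlarged
system is compact. It is nonempty exactly when the original system has a
solution in the required range. Run the proof of Theorem~\ref{thm:universal}
with no parameter $t$. Each equation needs a bounded number of operations,
with constants from a fixed finite set of rationals. These constants, and all
computed quantities on $V$, are bounded by an absolute integer $R\ge1$.
Hence $\tau=\theta/(8R^2)$ is small enough.

The number $\rho$ and the finitely many vectors $\delta_p$ do not depend on
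the instance. By Lemma~\ref{lem:encode}, we obtain in polynomial time vectors
$\lambda,d\in\bbQ(\omega)^n$, with $\lambda$ having distinct entries, such
that $F_d(\lambda)\ne\emptyset$ exactly when $V\ne\emptyset$. Applying the
real-linear map $a+b\omega\mapsto a+b\ri$, as in Remark~\ref{rem:linear},
proves (i).

For (ii), take an instance $(\hat\lambda,\hat d)$ of (i) and clear its
denominators. Sort $\hat\lambda$ by real part and then by imaginary part.
Choose an integer $K>2\max_j|\imp\hat\lambda_j|$, and set
\[
\lambda=K\rep\hat\lambda+\imp\hat\lambda,\qquad
\lambda'=(K+1)\rep\hat\lambda+\imp\hat\lambda .
\]
Both vectors are strictly increasing. Define $d,d'$ from $\hat d$ by the same
two linear forms. For $A=Q\diag(\lambda)Q^*$ and
$B=Q'\diag(\lambda')(Q')^*$, the matrix $S_{ij}=|(Q^*Q')_{ij}|^2$ is doubly
stochastic, and
\[
\fnorm{A-B}^2-\|\lambda-\lambda'\|_2^2
=2\Bigl(\sum_i\lambda_i\lambda'_i-\sum_{i,j}S_{ij}\lambda_i\lambda'_j\Bigr).
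\]
By Birkhoff's theorem and the strict rearrangement inequality, this vanishes
exactly when $S=I$, that is, when one can take $Q'=Q$. The two linear forms
are independent. So by Remark~\ref{rem:linear}, a common $Q$ giving the
diagonals $d$ and $d'$ exists exactly when
$F_{\hat d}(\hat\lambda)\ne\emptyset$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAM} M.~Abrahamsen, A.~Adamaszek, and T.~Miltzow, \emph{The art
gallery problem is $\exists\bbR$-complete}, J. ACM, 69 (2022), Article 4.

\bibitem{AMS} M.~Abrahamsen, T.~Miltzow, and N.~Seiferth, \emph{Framework for
$\exists\bbR$-completeness of two-dimensional packing problems}, in Proc.
61st IEEE Symposium on Foundations of Computer Science, 2020.

\bibitem{Arveson} W.~Arveson, \emph{Diagonals of normal operators with finite
spectrum}, Proc. Natl. Acad. Sci. USA, 104 (2007), pp.~1152--1158.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic
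Geometry}, Springer, 1998.

\bibitem{BJ} M.~Br\"uckerhoff and N.~Juillet, \emph{Instability of martingale
optimal transport in dimension $d\ge2$}, arXiv:2101.06964, 2021.

\bibitem{CL} H.~Chen and Y.~Li, \emph{On the continuity of Schur-Horn
mapping}, arXiv:2407.00701, 2024.

\bibitem{DT} H.~De~March and N.~Touzi, \emph{Irreducible convex paving for
decomposition of multidimensional martingale transport plans}, Ann. Probab.,
47 (2019), pp.~1726--1774.

\bibitem{Horn} A.~Horn, \emph{Doubly stochastic matrices and the diagonal of
a rotation matrix}, Amer. J. Math., 76 (1954), pp.~620--630.

\bibitem{KM} M.~Kapovich and J.~J.~Millson, \emph{Universality theorems for
configuration spaces of planar linkages}, Topology, 41 (2002),
pp.~1051--1107.

\bibitem{KS} M.~Kennedy and P.~Skoufranis, \emph{The Schur-Horn problem for
normal operators}, Proc. Lond. Math. Soc., 111 (2015), pp.~354--380.

\bibitem{MR} P.~Massey and M.~Ravichandran, \emph{Multivariable Schur-Horn
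theorems}, Proc. Lond. Math. Soc., 112 (2016), pp.~206--234.

\bibitem{Mnev} N.~E.~Mn\"ev, \emph{The universality theorems on the
classification problem of configuration varieties and convex polytopes
varieties}, in Lecture Notes in Math. 1346, Springer, 1988, pp.~527--543.

\bibitem{Schur} I.~Schur, \emph{\"Uber eine Klasse von Mittelbildungen mit
Anwendungen auf die Determinantentheorie}, Sitzungsber. Berl. Math. Ges., 22
(1923), pp.~9--20.

\bibitem{Sturm} J.~F.~Sturm, \emph{Error bounds for linear matrix
inequalities}, SIAM J. Optim., 10 (2000), pp.~1228--1248.

\bibitem{Tam} T.-Y.~Tam, \emph{Path lifting for the Schur-Horn map},
arXiv:2612.03004, 2026.

\bibitem{Williams} J.~P.~Williams, \emph{On compressions of matrices},
J. London Math. Soc. (2), 3 (1971), pp.~526--530.

\end{thebibliography}

\end{document}
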